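# Chaos in Strategic Proxy Voting on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielous and Meir showed that truth-oriented proxies on the line keep the outcome within its initial distance Δ from the true median. They also showed that proxies who never cross the median, and take big steps, bring the outcome to it. We show how little these assumptions can be relaxed.

We consider an odd number of voters who prefer nearer outcomes. A game is *dense* if both neighbors of the median voter are at a positive distance of less than Δ/2 from that voter. For dense games we prove a dichotomy. If one side of the median has at most one proxy, then better responses from the truthful state never cycle and keep the outcome within Δ of the median. Otherwise, a suitable sequence of better responses takes the outcome to *any real number*, and then back to the truthful state. In the second case, truth-oriented proxies can also cycle forever, and approximate best responses can elect the peak of any proxy. Finally, we show that the worst-case factor by which truth-oriented behavior increases the social cost is exactly 3.

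**Keywords:** Computational Social Choice · Proxy Voting · Iterative Voting · Chaos Theorems.

## 1 Introduction

Proxy voting lets a large, mostly passive electorate act through a few active voters. Suppose that opinions lie on a line, and each passive voter (follower) delegates to the nearest active one (proxy). Then the weighted median rule elects the proxy nearest to the median of the whole population [Cohensius et al., 2017].

Proxies, however, may choose the positions they declare. Bielous and Meir [2023] studied what happens when they revise these positions one at a time. Let Δ be the distance between the truthful outcome and the true median. If proxies are *truth-oriented*, the distance never exceeds Δ. If they are *monotone*, meaning that they never cross the median, the outcome converges to the median, provided that steps are big or the line is discrete.

One might expect these assumptions to be technical. If the proxies' own votes are not counted, the bound of Δ needs neither of them. In a large electorate, the vote of one proxy moves the median only to the next voter. Moreover, majority rule on the line is the standard example of stability [Black, 1948], in contrast to higher dimensions, where a sequence of majority votes can lead anywhere [McKelvey, 1976].

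We show that the votes of the proxies suffice to produce this kind of chaos on the line. Two proxies on each side of the median are enough, however many followers there are.

### 1.1 Related Work

Our model is that of Bielous and Meir [2022, 2023], which builds on Cohensius et al. [2017] and on the candidacy games of Sabato et al. [2017]. To our knowledge, the only earlier negative results on its dynamics are three examples of Bielous and Meir [2023]:

- an oscillation on the real line that never repeats a state;
- an equilibrium on the integers that raises the social cost from 84 to 86, but is not an equilibrium on the real line;
- a suboptimal limit under partial information.

In all three, the outcome stays within Δ of the median. The second example drags the median by letting proxies cross it, an idea that we use throughout. Bielous and Meir conjectured that on the real line convergence holds and proxies eventually want to return to their own side.

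Our main theorem has the form of the chaos theorem of McKelvey [1976]. His result relies on majority cycles, whereas our majority relation is transitive and the moves are unilateral. Convergence of policy-motivated candidates to the median is classical [Calvert, 1985]. Recent work uses abstention to obtain polarization [Wolf and Meir, 2026] and reversal of the parties' order [Ray and Pai, 2026]. In our setting nobody abstains.

Gruszecki and Anshelevich [2026] bound the cost of equilibria when only some clients misreport and the facility locations are fixed. Our comparison with the truthful outcome is in the spirit of the dynamic price of anarchy [Brânzei et al., 2013]; see Meir [2017] for iterative voting in general. The paths in Section 4.3, with gradual undercutting followed by a jump, resemble Edgeworth price cycles [Maskin and Tirole, 1988].

### 1.2 Contribution and Paper Structure

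Throughout, the number of voters is odd and voters prefer nearer outcomes. Let δ be the larger of the two gaps next to the median voter. A game is dense if both gaps are positive and δ < Δ/2. This is typical of random electorates with many more followers than proxies (Proposition 1). In our lower bounds, we choose both the order of the proxies and their moves.

- If one side has at most one proxy, the bound of Δ holds without truth-orientation, and there are no cycles from the truthful state. [Section 3]
- In every dense game with at least two proxies on each side:
  - truth-oriented proxies can cycle through the truthful state, crossing the median by at most 3δ; [Section 4.2]
  - moves that are within 8δ of optimal, and cross the median by at most 3δ, can elect the peak of any proxy; [Section 4.3]
  - better responses can elect any real number. [Section 5]
- Truth-oriented proxies can converge on the real line to an equilibrium that costs almost 3 times as much as the truthful outcome, and this is tight. Without truth-orientation, the factor can approach the number of voters minus one. [Section 6]

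The cycle and the costly equilibrium refute both parts of the conjecture above for better-response dynamics, even with truth-oriented proxies.

## 2 Model and Preliminaries

*Model.* There is a set $M$ of $m\ge2$ proxies and a set of $n$ followers, with $n+m=2h+1$. Voter $i$ has a true position, or peak, $p_i\in\mathbb R$, and prefers outcomes nearer to $p_i$. A *state* $s\in\mathbb R^m$ lists the positions that the proxies declare. Followers are truthful.

Each follower delegates to a nearest proxy, with ties broken by a fixed priority order. Each proxy votes for itself. The *outcome* $\mathrm{wm}(s)$ is the median of the declared positions, weighted by their votes. We write $\mathrm{med}(s)$ for the unweighted median of all $2h+1$ positions at $s$.

**Lemma 1 (Cohensius et al. [2017]; see Bielous and Meir [2023, Lemma 1]).** *The outcome is the position of the proxy chosen by the median voter. In particular, it is a declared position nearest to $\mathrm{med}(s)$.*

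We place the true median at $0$, so $\Delta=\min_{j\in M}|p_j|$. The *left* and *right* proxies are $L=\{j\in M:p_j<0\}$ and $R=\{j\in M:p_j>0\}$. The *social cost* of $x$ is $SC(x)=\sum_i|x-p_i|$, summed over all voters.

*Responses.* A *better response* is a change of position by one proxy that brings the outcome strictly nearer to its peak. It is an *$\varepsilon$-best response* if no other position brings the outcome nearer still by more than $\varepsilon$. Exact best responses need not exist on the real line. A proxy is *truth-oriented* if it declares its peak whenever this is a better response and no other response is strictly better.

*Dynamics.* A *path* is a finite sequence of better responses. A *dynamics* is an infinite sequence of turns from the truthful state, in which every proxy has infinitely many turns. At its turn, a proxy makes a better response if it has one, and otherwise passes. A dynamics *converges* if its states have a limit. A *pure Nash equilibrium* (PNE) is a state with no better responses. Bielous and Meir generate moves by policies that depend only on the state. Any path or cycle with distinct states can be generated in this way.

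The following lemma describes what a single proxy can achieve.

**Lemma 2.** *Fix a proxy $j$ and the positions of all other voters. Let $u\le v$ be the two middle positions of those $2h$ voters. Let $d(y)$ be the distance from $y$ to the nearest proxy other than $j$. Then every report of $j$ yields an outcome in $[u-d(u),\,v+d(v)]$, and every report $x$ in the interior of this interval yields the outcome $x$.*

*Proof.* After a report $x$, the median $\mu$ is the point of $[u,v]$ nearest to $x$. By Lemma 1, the outcome lies in $[\mu-d(\mu),\mu+d(\mu)]$. Both endpoints are nondecreasing in $\mu$, since $d$ is 1-Lipschitz. This proves the first claim.

If $x\in[u,v]$, then $x$ is the median and wins. If $u-d(u)<x<u$, then the median is $u$, and $j$ is strictly nearest to it. The case $v<x<v+d(v)$ is symmetric. ∎

*Dense games.* Let $-c\le0\le a$ be the three middle true positions, and let $\delta=\max\{a,c\}$. The game is *dense* if
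$$a>0,\qquad c>0,\qquad 2\delta<\Delta .$$
The three middle voters are then followers. Density is preserved when the line is reflected.

**Proposition 1.** *Draw all peaks independently from a fixed distribution whose density is continuous and positive at its median. If $n\to\infty$ and $m=o(n)$, then the game is dense with probability tending to 1, and $\delta=O(1/n)$ in probability. If also $m\to\infty$, then $|L|,|R|\ge2$ with probability tending to 1.*

*Proof.* Almost surely the peaks are distinct, and the ranks of the proxies form a uniformly random $m$-subset. This gives the last claim.

Choose integers $g\to\infty$ with $gm=o(n)$. With probability at least $1-(2g+1)m/(n+m)$, no proxy is among the $2g+1$ middle voters. Then $\Delta$ is at least the smaller of the two sums of $g$ gaps on either side of the median, while $\delta$ is the larger of two single gaps.

For the uniform distribution, the gaps are independent exponential variables divided by their common sum. By the law of large numbers, $\Delta/\delta\to\infty$ and $\delta=O(1/n)$ in probability. The general case follows by applying the distribution function. It is bi-Lipschitz in a neighborhood of its median, and this neighborhood contains the $2g+1$ middle voters with probability tending to 1. ∎

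*Locating the median.* In a dense game, define the *excess* of a state by
$$e(s)=|L|-|\{j\in M:s_j<0\}|.$$
Exactly $h-e(s)$ voters have negative positions at $s$, which gives the following rule.

**Observation 1.** *If $e(s)=0$, then $\mathrm{med}(s)=0$. If $e(s)=e>0$, the median is the $e$-th smallest nonnegative position, not counting the follower at $0$. If $e(s)=-e<0$, it is the $e$-th largest negative position.*

## 3 A Lone Proxy on One Side

We begin with games in which the bound of Bielous and Meir needs no assumption beyond better responses. Density is not required here.

**Theorem 1.** *Suppose that $\min\{|L|,|R|\}\le1$. Then every path from the truthful state keeps the outcome in $[-\Delta,\Delta]$ and never repeats a state.*

*Proof.* If $\Delta=0$ or one side has no proxy, the truthful state is a PNE [Bielous and Meir, 2023, Theorem 2]. By symmetry, assume that $\Delta>0$, $L=\{\ell\}$ and $R\neq\varnothing$. The $h$-th follower from the left is then at $0$. We use two facts.

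**(A)** *In every state, $\mathrm{wm}(s)\le|s_\ell|$.*

Proxy $\ell$ and $h$ followers lie at or below $\max\{0,s_\ell\}$, so the median $\mu$ does too. By Lemma 1,
$$\mathrm{wm}(s)\le\mu+|\mu-s_\ell|=\max\{s_\ell,\,2\mu-s_\ell\}\le|s_\ell|.$$

**(B)** *Suppose that $s_\ell<w=\mathrm{wm}(s)$, and that a report $x$ by $\ell$ yields an outcome below $w$. Then this outcome is $x$, and $x>s_\ell$.*

Apply Lemma 2 to $\ell$. As $s_\ell<w$, we must have $s_\ell\le u-d(u)$. Thus the median at $s$ is $u$, and $w=u\pm d(u)$. A lower outcome is attainable, so $w=u+d(u)>u$. No other voter lies in $(u,v)$, so $w\ge v$.

After the report $x$, the median lies in $[u,v]\subseteq[u,w]$. If it exceeds $u$, then $w$ is the unique nearest position among the other proxies. If it equals $u$, the priority order selects $w$ among those proxies, as before. Hence the outcome can differ from $w$ only if $\ell$ wins. In that case $x\ge u-d(u)\ge s_\ell$ and $x\ne s_\ell$, which proves (B).

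We now show by induction that after every move,
$$-\Delta\le s_\ell\le \mathrm{wm}(s)\le\Delta. \tag{1}$$
While the outcome is in $[-\Delta,\Delta]$, moves of $\ell$ lower it and moves of right proxies raise it. Split the path into maximal blocks of these two kinds.

By (A), a move of a right proxy preserves (1) and leaves $s_\ell<\mathrm{wm}(s)$. This strict inequality also holds at the truthful state if $\ell$ can move there. So (B) applies to the first state of each block of $\ell$. Every report in the block becomes the outcome, and exceeds the position of $\ell$ at the start of the block. Hence these blocks also preserve (1).

It remains to start the induction. If $p_\ell=-\Delta$, then (1) holds at the truthful state. Otherwise, the truthful winner is a right proxy at its peak $\Delta$. No other right proxy can raise the outcome, since the median stays at most $0$. So the first block belongs to $\ell$. In this block $u=0$ and $d(u)=\Delta$, so Lemma 2 and (B) give (1).

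Finally, the outcome is strictly monotone within each block, and each block of $\ell$ strictly increases $s_\ell$. If a state were repeated, traversing the loop repeatedly would contradict one of these properties. ∎

## 4 Small Departures from Monotonicity

In Sections 4 and 5, we call a game *contested* if it is dense and $|L|,|R|\ge2$. The lemmas and observations of these sections concern contested games.

A left proxy is *parked* if its position is below $-2\delta$, and a right proxy is parked if its position is above $2\delta$. A state is *separated* if all proxies are parked. In particular, the truthful state is separated. A state is *centered at $j$* if $s_j=0$ and all other proxies are parked.

A move is *mild* if it is an $8\delta$-best response and ends at most $3\delta$ beyond the true median. That is, it ends at $s_j\le3\delta$ if $j\in L$, and at $s_j\ge-3\delta$ if $j\in R$.

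**Observation 2.** *In a state centered at $j$, no proxy other than $j$ has a better response.*

Indeed, a proxy that stays on its own side leaves the outcome at $0$. If it crosses, the median moves weakly away from its peak. Since $j$ is still at $0$, so does the outcome.

**Observation 3.** *Suppose that at most one left proxy is nonnegative and at most one right proxy is negative. With $d$ as in Lemma 2, a right proxy cannot obtain an outcome above $d(0)+2\delta$, and a left proxy cannot obtain one below $-d(0)-2\delta$.*

Indeed, a very large report of a right proxy gives median $v$ and excess at most 1. Hence $v\le a$, and $v+d(v)\le a+d(a)\le d(0)+2a$. For a left proxy, the same argument gives $u\ge-c$ and $u-d(u)\ge-d(0)-2c$.

### 4.1 Undoing the Competition

Under monotone behavior, a proxy that has been undercut limits how far the winner can retreat. The next lemma shows how four proxies can remove this limit.

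**Lemma 3.** *Let $s$ be separated, with outcome $w>0$. Let $\ell,\ell'\in L$ and $r,r'\in R$ be distinct, and choose any parked positions $q_\ell,q_{\ell'},q_{r'}$ for $\ell,\ell',r'$. Then nine better responses lead to the state centered at $r$ in which these three proxies have the chosen positions and all remaining proxies are unchanged. No move ends more than $3\delta$ beyond the true median. If $w\le3\delta$, all nine moves are mild.*

*Proof.* Since $w>2\delta\ge2a$, we can choose $\eta>0$ such that $3\eta<c$ and $y:=2a+5\eta<\min\{w,3\delta\}$. Consider the following moves.

| Step | Mover | New position | Excess | Median | Outcome |
|---|---|---|---|---|---|
| 1 | $\ell$ | $y$ | $1$ | $a$ | $y$ |
| 2 | $\ell'$ | $-4\eta$ | $1$ | $a$ | $-4\eta$ |
| 3 | $r'$ | $-3\eta$ | $0$ | $0$ | $-3\eta$ |
| 4 | $r$ | $2\eta$ | $0$ | $0$ | $2\eta$ |
| 5 | $\ell'$ | $-\eta$ | $0$ | $0$ | $-\eta$ |
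| 6 | $r$ | $0$ | $0$ | $0$ | $0$ |
| 7 | $\ell$ | $q_\ell$ | $-1$ | $-\eta$ | $-\eta$ |
| 8 | $\ell'$ | $q_{\ell'}$ | $-1$ | $-3\eta$ | $-3\eta$ |
| 9 | $r'$ | $q_{r'}$ | $0$ | $0$ | $0$ |

The medians follow from Observation 1, using $3\eta<c$ in Steps 7 and 8.

For the outcomes we use Lemma 1. In Step 1, all other proxies are outside $(-w,w)$, so $y$ is nearest to $a$. In Step 2, proxy $\ell'$ is at distance $a+4\eta$ from $a$, while $\ell$ is at distance $a+5\eta$. In Steps 3–5, the mover is strictly nearest to $0$. In Steps 6–9, a proxy is located at the median.

Since $4\eta<2\delta<\Delta$, each new outcome lies strictly between the previous outcome and the mover's peak. Thus all the moves are better responses. The largest crossing is less than $3\delta$.

Suppose that $w\le3\delta$. At every step, some proxy other than the mover is within $3\delta$ of $0$. By Observation 3, the mover cannot push the outcome more than $5\delta$ from $0$ in its own direction. The outcome it actually obtains is in $(-3\delta,3\delta)$ and does not pass its peak. So it forgoes less than $8\delta$. ∎

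The decisive move is Step 7. Proxy $\ell$ takes its vote back to the left, which shifts the median. Proxy $\ell'$ now gains by leaving, because its opponent $r'$ stands further to the left. Then $r'$ gains by leaving as well.

### 4.2 Truth-Oriented Proxies

**Theorem 2.** *Every contested game has a periodic dynamics of truth-oriented proxies that returns to the truthful state every ten moves. The outcome reaches the true median in every period, and no proxy crosses the true median by more than $3\delta$.*

*Proof.* By reflection, assume that the truthful outcome is $\Delta$. Apply Lemma 3 to the truthful state, with the peaks as the chosen positions. Then let $r$ return to its peak. This tenth move restores the truthful state, and improves the outcome for $r$ from $0$ to $\Delta$.

In Steps 1–4, the mover starts at its peak, so declaring the peak is not a better response. In Steps 5 and 6, the mover is a losing proxy on its own side. Returning to its peak would change neither the median nor the outcome. In the last four steps, the mover declares its peak. Hence every move is consistent with truth-orientation.

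The remaining proxies take their turns after Step 9, and pass by Observation 2. ∎

*Example 1.* Place followers at $-4,0,1$, and proxies $\ell,\ell',r,r'$ at $-11,-10,9,10$. With $\eta=1$, the outcomes along the cycle are
$$9,\ 7,\ -4,\ -3,\ 2,\ -1,\ 0,\ -1,\ -3,\ 0,\ 9.$$
All positions are integers. Thus discretization, which guarantees convergence for monotone proxies, does not guarantee it for truth-oriented ones.

In particular, the bound of $\Delta$ for truth-oriented proxies cannot be improved in any contested game, even after discarding finitely many steps.

### 4.3 Approximate Best Responses

By repeating Lemma 3, we can place the parked proxies wherever we like.

**Lemma 4.** *From any separated or centered state, a path of mild moves leads to any given centered state. Such a path also leads to the truthful state.*

*Proof.* Suppose that the state is centered at $j$, or that it is separated and its outcome is on the side opposite to $j$. Let $d=d(0)>2\delta$ be the least distance of another proxy from $0$. We say that $j$ *advances* if it moves to the point on its own side at distance
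$$\min\Big\{|p_j|,\ d-\min\{\delta,\ (d-2\delta)/2\}\Big\}$$
from $0$.

This distance lies in $(2\delta,d)$, so the new state is separated and $j$ wins. The outcome moves toward $p_j$ without passing it. Either it reaches $p_j$, or its distance from $0$ is at least $d-\delta$. By Observation 3, an advance is a $3\delta$-best response, so it is mild.

Suppose that a left and a right proxy advance alternately from a separated state. Each move reduces $|\mathrm{wm}(s)|-2\delta$ by at least $\delta$ or by at least half. After finitely many moves, the outcome is therefore in $(2\delta,3\delta]$.

By reflection, assume that the target state is centered at $r\in R$. If the initial state is centered, let its central proxy advance. Now proceed in rounds, each starting from a separated state:

1. Choose distinct $\ell,\ell'\in L$, and $r'\in R\setminus\{r\}$.
2. Let $\ell$ and $r$ advance alternately until the outcome is in $(2\delta,3\delta]$.
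3. Use Lemma 3 to send $\ell,\ell',r'$ to their target positions.
4. Unless this is the last round, let $r$ advance.

A proxy other than $r$ that begins a round at its target also ends the round there. So at most $m$ rounds reach the target state.

To reach the truthful state, first reach the state centered at the truthful winner in which all other proxies are truthful. Then let the winner declare its peak, which is a best response. ∎

**Theorem 3.**

1. *In a contested game, for every proxy $j$, there is a path of mild moves from the truthful state back to itself that passes through the outcome $p_j$.*
2. *In any game, a path of $\varepsilon$-best responses from the truthful state keeps the outcome in $[\min_{j\in M}p_j-\varepsilon,\ \max_{j\in M}p_j+\varepsilon]$.*

*Proof.* For the first claim, use Lemma 4 to reach a state centered at $j$ in which every other proxy is farther than $|p_j|$ from $0$. Proxy $j$ then declares $p_j$ and wins, which is a best response. The resulting state is separated, so Lemma 4 leads back to the truthful state.

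For the second claim, consider a first move that takes the outcome from some $w$ to $w'>\max_{j\in M}p_j+\varepsilon$. The mover gains, so its peak $p$ satisfies $w<p<w'$. Both $w$ and $w'$ lie in the interval of Lemma 2, so the mover could have obtained $p$ itself. As $w'-p>\varepsilon$, the move is not an $\varepsilon$-best response. The lower endpoint is symmetric. ∎

*Remark 1.* In the random electorates of Proposition 1, we have $\delta=O(1/n)$. Departures of order $1/n$ from optimality and from monotonicity then suffice to elect the most extreme proxy, as long as each side has two proxies. By the second claim, such moves can go at most $8\delta$ beyond the range of the proxies' peaks.

## 5 Manipulations for Arbitrary Outcomes

We now allow all better responses. The aim is to leave just two proxies near the median, each on the wrong side. Each of them would rather lose to the other, so their competition runs outward.

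**Lemma 5.** *Let $\ell,\ell'\in L$ and $r,r'\in R$ be distinct, with $p_{r'}\le p_r=:p$. Let $\eta=a/10$ and $K>2p$. There is a path from the truthful state to the state in which $\ell'$ is at $8\eta$, $r'$ is at $-9\eta$, and every other proxy is on its own side at distance $K$ from $0$.*

*Proof.* By Lemma 4, we can reach the state centered at $r$ in which all other proxies are at distance $K$. Continue as follows.

| Step | Mover | New position | Excess | Median | Outcome |
|---|---|---|---|---|---|
| 1 | $r$ | $2p-\eta$ | $0$ | $0$ | $2p-\eta$ |
| 2 | $\ell$ | $2p-2\eta$ | $1$ | $a$ | $2p-2\eta$ |
| 3 | $\ell'$ | $2p-3\eta$ | $2$ | in $[a,\,2p-3\eta]$ | $2p-3\eta$ |
| 4 | $r'$ | $4\eta$ | $2$ | $a$ | $4\eta$ |
| 5 | $r$ | $7\eta$ | $2$ | $7\eta$ | $7\eta$ |
| 6 | $\ell'$ | $5\eta$ | $2$ | $5\eta$ | $5\eta$ |
| 7 | $\ell$ | $-K$ | $1$ | $4\eta$ | $4\eta$ |
| 8 | $r'$ | $-6\eta$ | $0$ | $0$ | $5\eta$ |
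| 9 | $\ell'$ | $8\eta$ | $0$ | $0$ | $-6\eta$ |
| 10 | $r'$ | $-9\eta$ | $0$ | $0$ | $7\eta$ |
| 11 | $r$ | $K$ | $0$ | $0$ | $8\eta$ |

The medians follow from Observation 1, since no follower lies in $(0,a)$ and $p\ge\Delta>2a=20\eta$.

In Steps 1–3, the mover is strictly nearest to $0$, and the median lies between $0$ and the mover. So the mover wins. In Step 4, the mover is at distance $6\eta$ from $a$, while every other proxy is at distance at least $2p-13\eta>6\eta$. In Steps 5–7, a proxy is located at the median. In Steps 8–11, the listed outcome is the declared position nearest to $0$.

Step 1 reduces the distance from the outcome to $p_r$ from $p$ to $p-\eta$. In Step 4, the midpoint of the old and new outcomes is $p+\eta/2>p_{r'}$, so $r'$ prefers the smaller one. In every other step, the new outcome lies strictly between the old one and the mover's peak. Thus all the moves are better responses. ∎

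**Theorem 4.** *In a contested game, for every $x\in\mathbb R$, there is a path from the truthful state back to itself that passes through a state with outcome $x$. If $|x|>2\delta$, this state can be taken to be separated.*

*Proof.* By reflection, assume that $x\ge0$. With the notation of Lemma 5, put
$$y_0=8\eta,\qquad y_i=9\eta+(i-1)\Delta\quad(i\ge1).$$
Then $0<y_{i+1}-y_i\le\Delta$ for all $i\ge0$. Put $z=x+3\delta$. Choose an even $t$ with $y_t>z$, and choose $K>\max\{2p,y_{t+1}\}$.

For $0\le i\le t$, let $S_i$ be the following state. Proxies $\ell'$ and $r'$ occupy the points $(-1)^iy_i$ and $(-1)^{i+1}y_{i+1}$, with $\ell'$ at the positive one. All other proxies are on their own sides at distance $K$. The excess of $S_i$ is $0$, so its outcome is $(-1)^iy_i$. Lemma 5 gives a path to $S_0$.

At $S_i$ with $i<t$, let the winner move to $(-1)^iy_{i+2}$. This produces $S_{i+1}$. The midpoint of the two outcomes is within $\Delta/2$ of $0$. Hence $\ell'$ prefers the negative outcome, and $r'$ prefers the positive one. The mover is $\ell'$ when the old outcome is positive, and $r'$ when it is negative. So each move is a better response, and we reach $S_t$, whose outcome is $y_t$.

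Next, $\ell'$ moves to $-z$. The excess becomes $-1$, the median is $-c$, and the outcome is $-z$. Proxy $\ell'$ gains, because the midpoint of $y_t$ and $-z$ is positive.

Then $r'$ moves to $x$. The excess returns to $0$, and the outcome is $x$. Proxy $r'$ gains, because the midpoint of $-z$ and $x$ is negative.

All proxies other than $r'$ are now parked. If $x>2\delta$, the state is separated. Otherwise, $r'$ makes one more better response, to a point of $(2\delta,\min\{3\delta,\Delta\})$, and the state becomes separated. Lemma 4 then leads back to the truthful state. ∎

Theorems 1, 2 and 4 give the dichotomy.

**Corollary 1.** *In a dense game, the following are equivalent for paths from the truthful state:*

1. *Each side of the median has at least two proxies.*
2. *Some path repeats a state.*
3. *Some path takes the outcome outside $[-\Delta,\Delta]$.*
4. *Every real number is the outcome at the end of some path.*

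*Remark 2.* Deleting loops from a path shows that every outcome is also reachable under policies that depend only on the state. This includes outcomes beyond all peaks, which every voter ranks below the nearest peak. If moves may depend on the history, we can concatenate the paths of Theorem 4 over all rational $x$. Each of them visits a centered state, where the other proxies can pass. The result is a single dynamics whose outcomes are dense in $\mathbb R$.

## 6 Convergence to Worse Outcomes

The bad outcomes constructed so far are temporary. We now consider dynamics that converge to an equilibrium. For the upper bound we use Bielous and Meir [2023, Corollary 1]: in every dynamics of truth-oriented proxies, all outcomes lie in $[-\Delta,\Delta]$.

**Theorem 5.**

1. *With truth-oriented proxies, every outcome of a dynamics has social cost at most 3 times that of the truthful outcome. There are dense games in which truth-oriented dynamics converge to a PNE with ratio arbitrarily close to 3.*
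2. *For every odd number of voters $n+m\ge9$, there are dense games in which a dynamics without truth-orientation converges to a PNE with ratio arbitrarily close to $n+m-1$.*

*Proof.* For the upper bound, assume by reflection that the truthful outcome is $-\Delta$. At least $h+1$ peaks are nonnegative, so $SC(-\Delta)\ge(h+1)\Delta$. The median minimizes the social cost, so for $|x|\le\Delta$,
$$SC(x)\le SC(0)+(2h+1)\Delta\le3\,SC(-\Delta).$$

For the lower bounds, fix $k\ge3$ and $T>1/k$. Place $k$ proxies at $-1$ and two proxies at $2$. Place one follower at each of $-1/k$, $0$ and $T$, and $k-2$ followers at $1/k$. There are $2k+3$ voters, of whom $h=k+1$ are followers. The game is dense, with $\delta=1/k$ and truthful outcome $-1$. It has two useful properties.

**(C)** *Suppose that no right proxy is negative, and the declared position strictly nearest to $0$ is $x>T$. Then the outcome is $x$, and no report by another proxy raises it.*

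The excess is nonnegative, so the median is at least $0$. The $h$ followers and the proxy at $x$ keep the median at most $x$, whatever the other proxies report. Now apply Lemma 1.

**(D)** *If all left proxies are at $T$ and both right proxies are at or above $T$, then the state is a PNE with outcome $T$.*

After any single deviation, at least $h+1$ voters are at or above $T$, at least $h+1$ are at or below $T$, and a proxy remains at $T$. So the outcome is still $T$.

For the first claim, take $T=1-1/k$ and $x_i=T+2^{-i}/k$. A right proxy moves to $x_1$. The left proxies then move, in cyclic order, to $x_2,x_3,\dots$. By (C), each new position becomes the outcome, so each move is a better response. From the second move on, the right proxies have no better response and pass at their turns.

Declaring the peak is never a better response for the mover. The first mover is already at its peak, and for later movers, (C) shows that the previous mover would still win. Thus the dynamics is truth-oriented. By (D), its limit is a PNE with outcome $T$, and
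$$\frac{SC(T)}{SC(-1)}=\frac{3k+O(1)}{k+O(1)}\longrightarrow3\qquad(k\to\infty).$$

For the second claim, fix $k$ and take $T>2$. By Theorem 4, a path leads to a separated state with outcome $T+1$. From there, let all proxies move in cyclic order to $T+2^{-1},T+2^{-2},\dots$. By (C), each new position becomes the outcome. Each move is a better response, since all the proxies' peaks are below $T$. By (D), the limit is a PNE with outcome $T$. As $T\to\infty$,
$$\frac{SC(T)}{SC(-1)}=\frac{(2k+2)T+O(1)}{T+O(1)}\longrightarrow2k+2=n+m-1.\qquad∎$$

*Remark 3.* In the first construction, every left proxy crosses the median and never returns. In the limit, none of them can gain by any deviation on the real line.

## 7 Conclusions and Future Work

In dense games, the number of proxies on each side determines whether the bound of Bielous and Meir survives without truth-orientation. With at most one proxy on some side, it does. With two on each side, no bound at all is possible. Their monotonicity assumption is also fragile: in contested games, crossing the median by three times the larger gap next to it is enough for a cycle.

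Our constructions choose the order of the proxies and their moves, so they do not say how likely such paths are. It is open whether Theorem 4 holds under a fixed round-robin order. We have not characterized the games that are not dense, and we do not claim that the constant $1/2$ in the definition of density is optimal. Nor have we addressed the separate conjecture of Bielous and Meir on truth-biased proxies, who return to their peaks even when they are indifferent.
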